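# Beating the Factor 2 for 2-Stage Stochastic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 2-stage stochastic version of $1|r_j|\sum w_jU_j$, each job may be deferred for a sure profit before the input is known. A scenario is then drawn, and a maximum-profit subset of the remaining jobs is scheduled on one machine within their time windows. Shmoys and Sozio gave a $(2+\epsilon)$-approximation algorithm, which matches the best published guarantee for the deterministic problem.

For every fixed $\epsilon>0$, we give a randomized polynomial-time $(15/8+\epsilon)$-approximation algorithm in the polynomial scenario model, with arbitrary nonnegative profits. The same guarantee holds in the black box model if, as Shmoys and Sozio also assume, second-stage profits are at most $\lambda$ times first-stage profits. There the running time is also polynomial in $\lambda$, and $O(\lambda^2/\epsilon^2)$ samples suffice for a guarantee in expectation. For the deterministic weighted problem, including job interval selection with instance-dependent profits, we obtain a randomized $(13/7+\epsilon)$-approximation algorithm.

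## 1 Introduction

Suppose that the owner of a machine has $n$ prospective jobs, and knows only a probability distribution over the requests that they will make. A request specifies a processing time, a time window and a profit. Before the requests arrive, the owner may defer any job to another provider for a known profit. Afterwards, the owner chooses which of the retained jobs to run, one at a time and without preemption. The goal is to maximize the expected total profit. This is the *2-stage stochastic* $1|r_j|\sum w_jU_j$, for which Shmoys and Sozio [14] gave a $(2+\epsilon)$-approximation algorithm. We improve the guarantee to $15/8+\epsilon$, and to $13/7+\epsilon$ when there is no first stage. (Our algorithms are randomized, and the ratios refer to expected profit. The running time is polynomial for each fixed $\epsilon$, with an exponent that grows rapidly with $1/\epsilon$.)

There are two standard ways to present the distribution. In the *polynomial scenario model*, used by Dye, Stougie, and Tomasgard [9], the scenarios are listed with their probabilities. In the *black box model* of Gupta, Pál, Ravi, and Sinha [10], one can only draw independent samples. Shmoys and Swamy [15] and Charikar, Chekuri, and Pál [6] developed general methods for minimization problems in the latter model. Shmoys and Sozio treat both models. In the black box model they assume an inflation factor $\lambda$ between the profits of the two stages, and use $\Theta(\lambda^2\epsilon^{-2}\log(n/\gamma))$ samples for failure probability $\gamma$. Our black box result makes the same assumption, and its sample size does not depend on $n$.

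Any improvement on [14] must also improve on the deterministic weighted problem. There the best published guarantee is the $2+\epsilon$ of Bar-Noy, Bar-Yehuda, Freund, Naor, and Schieber [3] and of Berman and DasGupta [5], or 2 if the possible intervals are listed explicitly. Spieksma [17] showed that the natural linear program has integrality gap 2.

Much more is known for unit weights. Chuzhoy, Ostrovsky, and Rabani [8] obtained $e/(e-1)+\epsilon$ by cutting time into blocks and sampling a configuration in each. Beniaminy, Nutov, and Ovadia [4] extended this to bounded profits. For unit weights and one window per job, the ratio was lowered by Im, Li, and Moseley [12], by Armbruster, Grandoni, Tinguely, and Wiese [2], by Tong and Xu [18], and most recently to $12/11+\epsilon$ by Cherniavskii et al. [7]. These results do not cover unrestricted weights on one machine.

We round a strengthened linear program in two ways. The first rounding is a randomized form of the stack algorithm of [3, 5]. It collects all of the fractional first-stage profit and half of the second-stage profit. The second collects $6/13$ of the former and almost $7/13$ of the latter. A random choice between them collects almost $8/15$ of each.

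Most of the work lies in the second rounding. We group the intervals into levels by profit and, as in [8], sample configurations in blocks, one level at a time. The difficulty is that intervals accepted at earlier levels may block all the options of a later job at once. We therefore match the options of a job in pairs, and show that the two members of a pair are not blocked together too often. When one of them is blocked, the other may be used at a higher rate.

We use several known tools. The clique constraints (4) below are of a type introduced by Sousa and Wolsey [16], and the levels are formed by shifting [11]. The rule by which a job chooses among its sampled intervals adapts the single-item random-order contention resolution scheme of Lee and Singla [13]. Equalizing acceptance probabilities by simulation is familiar from stochastic matching [1]. In the black box model we use sampled dual solutions as gradients, as in [15], within the projected gradient method of [19].

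## 2 An LP formulation for the 2-stage model

Let $\mathcal N=\{1,\dots,n\}$ be the set of jobs, and let $p_j^{\rm I}\ge0$ be the profit for deferring $j$. A scenario $S$ gives each job a list of *windows*, possibly empty. A window has an integer release date, deadline and positive length, written in binary, and a positive rational profit. Its *instances* are the half-open intervals of that length between its release date and its deadline. An instance $I$ earns the profit $p_I$ of its window. An explicitly listed instance is a window without slack, so the instance-dependent profits of [14] are included. The input size includes the size of a largest scenario.

Two instances *conflict* if they overlap or belong to the same job. A *schedule* is a set of instances without conflicts. We allow fractional starting times, since a final shift to the left removes them. Let $\mathrm{OPT}_S(R)$ be the largest profit of a schedule in $S$ that uses only jobs in $R$, and let
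$$\mathrm{OPT}=\max_{R\subseteq\mathcal N}\Big(\sum_{j\notin R}p_j^{\rm I}+E_S[\mathrm{OPT}_S(R)]\Big).$$
Taking $R=\emptyset$ and $R=\mathcal N$ gives
$$\sum_jp_j^{\rm I}\le \mathrm{OPT},\qquad E_S[\mathrm{OPT}_S(\mathcal N)]\le\mathrm{OPT}.\tag{1}$$

Throughout, $k\ge30$ is an integer of order $1/\epsilon$, and we put $B=24k^3$ and $K=B^k$. We describe random choices with exact real numbers. Polynomially many bits of precision change the expected profit negligibly.

**Lemma 1.** *For each scenario $S$, one can compute in polynomial time a set of instances that contains, for every $R$, a schedule of jobs in $R$ with profit at least $(1-1/k)\mathrm{OPT}_S(R)$.*

*Proof.* Call the release dates and deadlines *anchors*. A *term* is a number $iL/n$, where $L$ is the length specified by some window and $i\in\{0,\dots,n^2\}$. Keep the instances that start at an anchor plus a sum of at most $k^2+k$ terms.

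Take any schedule. An instance is *spanning* if it has an anchor in its interior. Any other instance lies in a *zone* between two consecutive anchors, and its window contains that zone. Number the spanning instances from left to right, and delete the least profitable residue class modulo $k$.

In each zone, rearrange the non-spanning instances by nonincreasing length, between their first start and their last end. If there are at least $k$ of them, delete the least profitable of the first $k$. Let $L$ be its length, and pad every subsequent one to a multiple of $L/n$. The padding totals less than $L$, so it fits. We have lost at most a fraction $1/k$ of the profit. The padded lengths of any group of instances from one zone now add up to a sum of at most $k$ terms.

Proceeding from left to right, move each instance left until its start meets an anchor or the padded end of its predecessor. Each start is then an anchor plus the padded lengths of a run of consecutive instances. A new run begins after each deleted spanning instance, and between consecutive non-spanning instances of different zones. A run therefore consists of at most $k-1$ spanning instances and at most $k$ groups, each from one zone. ∎

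From now on we use only these instances. Let $A_j$ be those of job $j$, and write $x(F)=\sum_{I\in F}x_I$. A *segment* is a nonempty half-open interval whose ends are endpoints of instances. Let $\mathcal P(S)$ be the set of vectors $\bar x\ge0$ that satisfy two groups of constraints. The first is
$$\bar x(A_j)\le1\qquad\text{for each job }j,\tag{2}$$
$$\bar x(\{I:t\in I\})\le1\qquad\text{for each time }t,\tag{3}$$
$$\bar x(\{I\in A_j:I\subseteq W\}\cup\{I:I\supseteq W\})\le1\qquad\text{for each job }j\text{ and segment }W.\tag{4}$$

The second group applies to each segment $W$ and each two instance profits $a\le b$. Let $F=\{I\subseteq W:a\le p_I\le b\}$. There must be numbers $X_C\ge0$, indexed by the schedules $C\subseteq F$ with $|C|\le K$, such that
$$\sum_{C\ni I}X_C=\bar x_I\quad(I\in F),\qquad \sum_CX_C+\bar x(\{I\supseteq W:p_I>b\})\le1+\frac{\bar x(F)}K.\tag{5}$$
This description has polynomial size.

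Let $y_j\in[0,1]$ be the extent to which job $j$ is retained, and define
$$V_S(y)=\max\{p\cdot x:\ 0\le x\le\bar x,\ \bar x\in\mathcal P(S),\ x(A_j)\le y_j\ \text{for all }j\},$$
$$G(y)=\sum_jp_j^{\rm I}(1-y_j)+E_S[V_S(y)].$$

**Lemma 2.** *The incidence vector of every schedule lies in $\mathcal P(S)$. Consequently $\max_yG(y)\ge(1-1/k)\mathrm{OPT}$.*

*Proof.* Each of (2)–(4) counts pairwise conflicting instances. For (5), suppose that the schedule has an instance $I\supseteq W$ with $p_I>b$. Then it has only one such instance and none in $F$, so we take $X=0$. Otherwise, split its $h$ instances in $F$ into $\lceil h/K\rceil\le1+h/K$ schedules of size at most $K$. The last assertion follows from Lemma 1. ∎

## 3 A rounding algorithm that preserves the first-stage profit

The first algorithm retains each job $j$ independently with probability $y_j$. Its expected first-stage profit is exactly that of $y$.

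In the second stage, let $x\ge0$ satisfy (3) and $x(A_j)\le y_j$. Order the instances with $x_I>0$ by nondecreasing end time. For $I\in A_j$, let $m_I$ be the $x$-mass of the instances of $A_j$ that follow $I$.

We make the instances *active* independently, each with probability $x_I/(1-m_I)$. This can be done so that only retained jobs have active instances. Indeed, a telescoping product shows that under this distribution some instance of $A_j$ is active with probability $x(A_j)$. For a retained job, with probability $x(A_j)/y_j$, we draw its active set conditioned on being nonempty. In all other cases its active set is empty.

**Algorithm 1.**

1. Scan the instances in order. If $I$ is inactive, set $\delta_I=0$. Otherwise set $\delta_I=\max\{0,\,p_I-\sum\delta_{I'}\}$, where the sum is over the earlier instances $I'$ that conflict with $I$.
2. Scan the instances with $\delta_I>0$ in reverse order. Schedule each one that conflicts with none already scheduled.

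**Theorem 1.** *If each job $j$ is retained independently with probability $y_j$, then Algorithm 1 finds a schedule of retained jobs with expected profit at least $p\cdot x/2$.*

*Proof.* The profit of a scheduled instance $I$ equals $\delta_I$ plus the values $\delta_{I'}$ of the earlier conflicting instances. Every instance with a positive value is either scheduled or conflicts with a later scheduled one. Hence the total profit is at least $\sum_I\delta_I$.

Whether $I$ is active is independent of the earlier values. Therefore
$$(1-m_I)E[\delta_I]\ge x_I\Big(p_I-\sum E[\delta_{I'}]\Big),$$
with the sum as in step 1. Add these inequalities and collect the terms $E[\delta_I]$ on the left. The coefficient of $E[\delta_I]$ is $1-m_I$ plus the mass of the later instances that conflict with $I$. Those of the same job have mass $m_I$. Those that overlap $I$ share a point just before its end, so they have mass at most 1. Thus $2\sum_IE[\delta_I]\ge p\cdot x$. ∎

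Taking $y=\mathbf 1$, we also obtain
$$p\cdot\bar x\le2\,\mathrm{OPT}_S(\mathcal N)\qquad\text{for all }\bar x\in\mathcal P(S).\tag{6}$$

## 4 A rounding algorithm that favors the second stage

The second algorithm retains each job $j$ independently with probability
$$g_j=(7+6y_j)/13.$$
Its expected first-stage profit is $6/13$ of that of $y$. For the second stage, fix a scenario $S$ and a pair $(x,\bar x)$ attaining $V_S(y)$. Write $V=p\cdot x$ and $\bar V=p\cdot\bar x$.

**Levels and cells.** Let $P_\ell=B^{h-k\ell}$, where the integer $h$ is uniformly random modulo $k$ and so large that all profits are at most $P_1$. An instance has *level* $\ell\ge1$ if $BP_{\ell+1}<p_I\le P_\ell$. Earlier levels thus have larger profits.

Let $\mu$ be the measure that spreads mass $\bar x_Ip_I$ uniformly over each instance $I$. Put $\Delta_\ell=kP_\ell$, and choose $U$ uniformly in $[0,\Delta_1)$. The *cells* of level $\ell$ are the nonempty intervals
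$$\{t:\ i\Delta_\ell\le\mu((-\infty,t))+U<(i+1)\Delta_\ell\},\qquad i\in\mathbb Z.$$
Each has measure at most $\Delta_\ell$. With the whole line as the cell of level 0, the cells form a tree. There are polynomially many relevant levels, and only cells that contain an instance of their own or a later level need to be computed.

We modify $x$ in four steps.

1. Discard the instances that have no level. The expected loss is $V/k$.
2. Discard each instance that is not contained in a cell of its own level $\ell$. This has probability at most $\mu(I)/\Delta_\ell$. By (3), the expected loss is at most $\sum_Ix_I\mu(I)/k\le\bar V/k$.
3. For each job, find the first level $\ell$, if any, by which its remaining mass reaches $\zeta=1/(24k^2)$. Discard its instances of later levels. The job loses at most $P_{\ell+1}$ and keeps at least $\zeta BP_{\ell+1}=kP_{\ell+1}$, so the total loss is at most $V/k$.
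4. Multiply the vector by $k/(k+1)$.

From now on $x$ denotes the result, and instances with $x_I=0$ are ignored. We have
$$E[p\cdot x]\ge V-4\bar V/k.\tag{7}$$

Each instance *belongs to* the cell of its own level that contains it. An instance of level $i$ *covers* a cell $c$ of a later level if it contains the ancestor of $c$ at level $i+1$, which may be $c$ itself. The *capacity* of $c$ is
$$z(c)=1-x(\{I:I\text{ covers }c\}).$$
By (3) and step 4, $z(c)\ge1/(k+1)$. The capacity $z_I$ of an instance is that of the cell to which it belongs.

**Lemma 3.** *For every cell $c$, one can sample a schedule of instances belonging to $c$ in which each $I$ appears with probability $x_I/z(c)$.*

*Proof.* Let $c$ have level $\ell$, and assume that some instance belongs to it. Apply (5) to the smallest segment $W$ and the smallest profit range $[a,b]$ that contain these instances. Then
$$\bar x(F)\le\mu(c)/a\le kB^{k-1}\le K/k.$$
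The instances covering $c$ contain $W$, have profit greater than $b$, and have $\bar x$-mass at least $\frac{k+1}k(1-z(c))$. Hence $\sum_CX_C\le\frac{k+1}kz(c)$.

Choose $C$ with probability $\frac k{k+1}X_C/z(c)$, and the empty schedule with the remaining probability. Each instance $I$ belonging to $c$ appears with probability at least $x_I/z(c)$. Remove all other instances, and remove these at random so as to obtain equality. ∎

**Pairs.** For each job $j$ with $y_j>2/3$ and each level, list the job's instances of that level in the left-to-right order of their cells. Lay their masses consecutively along an interval $[0,m)$, where $m\le y_j$. Match each point $r<m-1/2$ with $r+1/2$.

Cut $[0,m)$ at the boundaries between masses, including $0$ and $m$, and at their translates by $\pm1/2$. Each resulting piece is either *single* or has a *partner* of equal mass. We treat the pieces as separate instances: when an original instance is sampled, one of its pieces is chosen in proportion to mass. If $y_j\le2/3$, all instances of $j$ are single.

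If two partners belong to cells $c$ and $c'$, then
$$x(\{I:I\text{ covers both }c\text{ and }c'\})\le1/2.\tag{8}$$
To see this, take the instances in the list from one partner to the other, and let $W$ be the smallest segment containing them. They have mass at least $1/2$. An instance covering both cells has an earlier level and contains $W$. Now apply (4).

**The algorithm.** A cell is *blocked* if an accepted instance covers it, and *free* otherwise. A job is *fresh* at level $\ell$ if none of its instances was sampled at an earlier level. The race and the numbers $\rho_I\in[0,1]$ used here are specified below.

**Algorithm 2.**

1. For $\ell=1,2,\dots$:
   - Independently in each free cell of level $\ell$, sample a schedule by Lemma 3.
   - Each fresh job runs a *race* that selects at most one of its sampled instances as the winner. A deferred job has no winner.
   - Accept each winner $I$ independently with probability $\rho_I$.
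2. For each accepted instance $I$, say of level $\ell$, consider the at most two cells of level $\ell+1$ that $I$ meets but does not contain. Delete all accepted instances of later levels inside these cells.
3. Output the accepted instances that were not deleted.

The output is a schedule of retained jobs. Each job is accepted at most once, and accepted instances of one level are disjoint. An instance of a later level that overlaps an accepted $I$ either belongs to a cell covered by $I$, and is never accepted, or is removed in step 2. Similarly, at most one accepted instance covers any given cell, so
$$\Pr[c\text{ is blocked}]=\sum_{I\text{ covers }c}\Pr[I\text{ is accepted}].\tag{9}$$

The *history* at level $\ell$ consists of the samples and acceptances at earlier levels. It determines which cells are free and which jobs are fresh. It does not depend on whether the fresh jobs were retained. Hence, given the history, these jobs are still retained independently with probabilities $g_j$.

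The idea is as follows. If each instance is accepted with probability $\alpha x_I$, then a cell of small capacity is free with probability only about $1-\alpha$. This suggests that $\alpha$ cannot exceed $1/2$. We shall prove, however, that at least one of the two cells of a pair is free with probability at least $1-6\alpha/7$. This quantity equals $\alpha$ when $\alpha=7/13$.

**The race.** Depending on the history, each instance in a free cell receives a *plan* $(\nu,b)$, consisting of an *intensity* $\nu$ and a *rate* $b\in(0,\nu)$. For an instance of capacity $z$, put
$$\tau=\ln\frac\nu{\nu-b},\qquad T=z\nu\tau,\qquad\kappa=2z\nu\,\psi(\tau),\qquad\text{where }\psi(\tau)=1-\frac\tau{e^\tau-1}.$$
Here $\psi(\tau)$ is the mean of a standard exponential variable conditioned to be at most $\tau$.

Consider a fresh job $j$ and its instances of the current level in free cells. Give them *marks* $q_I$, drawn independently and uniformly from $[0,g_j]$ if $j$ is retained, and from $(g_j,1]$ otherwise. Given the history and the samples, each mark is then uniform on $[0,1]$, and different jobs use independent randomness. Summing over these instances, define
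$$\Lambda_c(t)=\frac1{g_j}\sum_{I\text{ belongs to }c}x_I\nu_I\min(t,\tau_I),\qquad\Lambda(t)=\sum_c\Lambda_c(t).$$

If $j$ is retained, a sampled instance *arrives* at the auxiliary time $t=q_I/(z_I\nu_I)$, provided that $t\le\tau_I$. An arrival at time $t$ in cell $c$ is *registered* with probability $e^{-\Lambda_c(t)}$. The first registered arrival, say at time $t$, *wins* with probability $e^{\Lambda(t)-t}$.

**Lemma 4.** *Suppose that these instances satisfy $\sum_Ix_I\nu_I\le g_j$ and $T_I\le g_j$. Then the race is well defined. Given the history, $I$ wins with probability $b_Ix_I$, and its expected mark given that it wins is $\kappa_I/2$.*

*Proof.* The first hypothesis gives $\Lambda(t)\le t$. Condition on $j$ being retained. By the second hypothesis, $I$ arrives with density $x_I\nu_I/g_j$ on $[0,\tau_I]$.

A cell samples at most one instance of $j$. The probability that $c$ has no registered arrival by time $t$ is therefore
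$$1-\int_0^t\Lambda_c'(r)e^{-\Lambda_c(r)}\,dr=e^{-\Lambda_c(t)}.$$
The cells are independent, so $I$ is the first registered arrival with density $(x_I\nu_I/g_j)e^{-\Lambda(t)}$. Removing the conditioning, $I$ wins with density $x_I\nu_Ie^{-t}$ on $[0,\tau_I]$. Both assertions follow by integration, since $q_I=z_I\nu_It$. ∎

**The plans.** Define
$$\beta(z)=\frac2{1+2z},\qquad s(z)=\frac7{6+7z},\qquad\bar\kappa(z)=\min\Big\{\frac57,\ \frac{1+18z}{7(1+2z)}\Big\}.$$
A paired instance uses its *joint* plan when its partner's cell is free, and its *solo* plan otherwise. A *steady* plan has rate $s(z)$ and is used in all cases.

A single instance has a steady plan, of intensity $g_j/y_j$ if $y_j\le2/3$, and of intensity $6/5$ otherwise. For a pair whose first and second members have capacities $z\ge z'$, there are three cases.

(a) Suppose that $z\le3/4$. Put $u=1+2z$, $v=1+2z'$, and $\theta=\min(\theta_1,\theta_2)$, where
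$$\theta_1=\frac{9(u+v)-8}{9(u+v)+2},\qquad\theta_2=\frac{7v}{5+7v}.$$
The joint plans are $\big(\frac{2v}{u+v},\theta\beta(z)\big)$ and $\big(\frac{2u}{u+v},\theta\beta(z')\big)$. The solo plans are $(2,\beta(z))$ and $(2,\beta(z'))$.

(b) If $z>3/4$ and $z'\ge1/6$, both members have steady plans of intensity 1.

(c) If $z>3/4$ and $z'<1/6$, the second member has a steady plan of intensity $6/5$. The first has joint plan $\big(\frac45,\frac45(1-e^{-1/z})\big)$ and solo plan $\big(2,\frac3{5z}\big)$.

**Lemma 5.**

(i) *These are valid plans, and for every history they satisfy the hypotheses of Lemma 4.*

(ii) *Every plan of an instance of capacity $z$ has $b\le\beta(z)$ and $\kappa\le\bar\kappa(z)$.*

(iii) *Let an instance have capacity $z$, joint rate $b$ and solo rate $b^\circ$, and let its partner have capacity $\tilde z$. Then $1/3\le b\le b^\circ\le2$, and*
$$b\,\frac{6+7z}{13}+\frac7{13}(b^\circ-b)\,\eta\ \ge\ \frac7{13},\qquad\text{where }\eta=\max\Big\{0,\ z-\tilde z,\ \frac{2+5z-9\tilde z}{14}\Big\}.\tag{10}$$
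*For a single instance the same holds with $b^\circ=b$ and $\eta=0$.*

*Proof.* The function $f(t)=t/(1-e^{-t})$ is increasing and convex. Hence $\Phi(r,t)=rf(t/r)$, extended by $\Phi(0,t)=t$, is jointly convex for $r,t\ge0$. A pair $(\nu,b)$ is a valid plan with $T\le T_0$ if and only if $b\le\nu(1-e^{-T_0/(z\nu)})$, that is,
$$\Phi(z,T_0/\nu)\le T_0/b.\tag{11}$$
With $a=zb$ and $w=z\nu$, expanding the logarithm gives
$$T=a\sum_{i\ge0}\frac{(a/w)^i}{i+1},\qquad\kappa=2a\sum_{i\ge0}\frac{(a/w)^i}{(i+1)(i+2)}.\tag{12}$$
So $T$ and $\kappa$ increase with $a$ and decrease with $w$, and $\kappa\le2a$.

*We first show that every plan has $T\le4/5$.*

For a steady plan, the right side of (11) is linear in $z$, so it suffices to check the ends of the range of $z$. For $\nu=6/5$, the inequality at $z=0$ reads $5/6\le6/7$, and at $z=1$ we have $T=\frac65\ln\frac{78}{43}<0.72$. By (12) this covers all single instances, because $g_j/y_j\ge33/26>6/5$ when $y_j\le2/3$. For $\nu=1$, the values at $z=1/6$ and $z=1$ are $\frac16\ln43<0.63$ and $\ln\frac{13}6<0.78$.

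A solo plan in (a) has $w\le3/2$ and $a=w/(1+w)$. Therefore
$$T=\int_0^1\frac{w}{w+t}\,dt,\qquad\kappa=2w(1-T)=\int_0^1\frac{2wt}{w+t}\,dt.\tag{13}$$
Both integrals increase with $w$. At $w=3/2$, where $a=3/5$, they give $T=\frac32\ln\frac53<0.77$ and $\kappa<0.702$. The solo plan in (c) has $a=3/5$ and $w>3/2$, so it obeys the same two bounds by (12). The joint plan in (c) has $T=4/5$.

The two joint plans in (a) have the same ratio $\omega=b/\nu=\theta(u+v)/(uv)$. The first has the larger $w$, so we need only consider that one. For it, (11) becomes
$$\Phi\Big(u-1,\ \frac45\Big(\frac uv+1\Big)\Big)\le\frac45\cdot\frac u\theta.\tag{14}$$
We prove (14) with $\theta_1$ in place of $\theta$ on $[1,\frac{13}9]^2$, and with $\theta_2$ in place of $\theta$ on $[\frac{13}9,\frac52]\times[1,\frac52]$. These rectangles contain all pairs with $1\le v\le u\le5/2$.

The left side of (14) is convex in each of the variables $u$ and $1/v$. The functions
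$$\frac u{\theta_1}=u+\frac{10u}{9u+9v-8},\qquad\frac u{\theta_2}=u\Big(1+\frac5{7v}\Big)$$
are concave in each of them. It therefore suffices to check the corners. At $u=1$, (14) says that $\omega\le1$, and the two corners have $\omega=1$ and $\omega=77/78$. For $u>1$, it says that $T=\frac{(u-1)v}{u+v}\ln\frac1{1-\omega}\le\frac45$, and the values are as follows.

| $(u,v)$ | multiplier | $\omega$ | $T$ |
|---|---|---|---|
| $(13/9,\,1)$ | $\theta_1=\theta_2$ | $77/78$ | $\frac2{11}\ln78<0.793$ |
| $(13/9,\,13/9)$ | $\theta_1$ | $81/91$ | $\frac29\ln\frac{91}{10}<0.50$ |
| $(13/9,\,5/2)$ | $\theta_2$ | $497/585$ | $\frac{20}{71}\ln\frac{585}{88}<0.54$ |
| $(5/2,\,1)$ | $\theta_2$ | $49/60$ | $\frac37\ln\frac{60}{11}<0.73$ |
| $(5/2,\,5/2)$ | $\theta_2$ | $28/45$ | $\frac34\ln\frac{45}{17}<0.74$ |

*Proof of (i).* Let $y_j>2/3$. Then $g_j>11/13>4/5\ge T$. The intensities in use on a pair add up to at most 2, so the paired instances contribute at most their mass to $\sum x_I\nu_I$. If the job has mass $m\le1/2$ at this level, the sum is at most $3/5$. Otherwise it is at most
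$$(2m-1)+\tfrac65(1-m)=\frac{1+4m}5\le\frac{1+4y_j}5\le g_j.$$

Now let $y_j\le2/3$. The bound on $\sum x_I\nu_I$ is immediate. By (11), the condition $T\le g_j$ reads
$$\Phi(z,y_j)\le(7+6y_j)(6+7z)/91.$$
The left side is convex, and the right side is linear in each variable. At the corners of $[0,1]\times[0,2/3]$ the inequality reads $0\le42/91$, $1\le1$, $2/3\le66/91$ and $f(2/3)\le11/7$. All four hold, since $f(2/3)<1.38$.

*Proof of (ii).* The steady plans and the joint plans in (a) have $b\le s(z)\le\beta(z)$, where $z$ is now the instance's own capacity. For the joint plans this follows from $\theta\le\frac{7v}{5+7v}\le\frac{7u}{5+7u}$.

Consider any such plan. If $z\le2/5$, then $\kappa\le2a\le14z/(6+7z)\le\bar\kappa(z)$, where the last inequality is equivalent to $70z^2-17z-6\le0$. For larger $z$, put $(a_0,w_0)=(7/19,1/2)$ if $z\le1/2$, and $(a_0,w_0)=(7/13,1)$ otherwise. In both cases $a\le a_0$ and $\ln\frac{w_0}{w_0-a_0}\le\frac4{5w_0}$. We claim that
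$$\kappa\le2w_0\,\psi\Big(\frac4{5w_0}\Big).$$
If $w\ge w_0$, this follows from (12). If $w<w_0$, then $T\le4/5$ gives $\kappa\le2w\,\psi(4/(5w))$. This expression increases with $w$, because $\psi(t)=1-f(-t)$ is concave and $\psi(0)=0$. The claim follows.

The resulting bounds are $\psi(8/5)<0.6<\bar\kappa(2/5)$ and $2\psi(4/5)<0.7<\bar\kappa(1/2)$. They suffice because $\bar\kappa$ is nondecreasing.

The joint plan in (c) has $w<1$ and $T=4/5$, so the same argument gives $\kappa<0.7$. Its rate is less than the solo rate, since $zb\le\frac45(1-1/e)<\frac35$. The solo rate $3/(5z)$ is at most $\beta(z)$ for $z\ge3/4$.

Finally, all solo plans in (a) and (c) have $\kappa<0.702<5/7$. In (a), Jensen's inequality applied to (13) also gives
$$\kappa\le\frac{4z}{1+4z}\le\frac{1+18z}{7(1+2z)},$$
where the last step is $16z^2-6z+1\ge0$.

*Proof of (iii).* The bounds on the rates follow from the above and from $1/2\le\theta\le1$. A steady plan satisfies (10) with equality.

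For either member in case (a), the left side of (10) equals $\beta(z)\big(\frac{6+7z}{13}-(1-\theta)\pi\big)$, where
$$\pi=\frac{6+7z-7\eta}{13}=\min\Big\{\frac{9(u+v)+2}{52},\ \frac{5+7v}{26}\Big\}.$$
The definition of $\theta$ gives $(1-\theta)\pi=5/26$. So the left side is $\beta(z)(7+14z)/26=7/13$.

For the first member in case (c), we have $\eta\ge z-1/6$. With $r=1/z$, thirteen times the left side of (10) is thus at least
$$\tfrac{86}{15}(1-e^{-r})+\tfrac{21}5-\tfrac7{10}r.$$
This is increasing on $[1,4/3]$ and exceeds $7.1$ at $r=1$. ∎

We can now bound the probability that two cells are blocked together. The proof does not assume that acceptances in different cells are independent.

**Lemma 6.** *Suppose that each instance $I$ of level less than $\ell$ is accepted with probability at most $\alpha x_I$. If two cells $c,c'$ of level $\ell$ satisfy (8), then*
$$\Pr[c\text{ and }c'\text{ are both blocked}]\le\alpha\,\Gamma(z(c),z(c')),\qquad\text{where }\Gamma(z,z')=\frac67-\frac5{14}(z+z').$$

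*Proof.* If $c=c'$, then $z(c)\ge1/2$ and the claim follows from (9). Otherwise, let $c_i$ and $c_i'$ be the ancestors at level $i$, and let $Q_i$ be the probability that both are blocked. Let $i_0$ be the last level at which the ancestors coincide. We prove the bound for $c_i,c_i'$ by induction on $i>i_0$.

Consider the step from $i$ to $i+1$, where $i\ge i_0$, and write $z=z(c_i)$ and $z'=z(c_i')$. Let $D$ be the set of instances of level $i$ that contain $c_{i+1}$ but not $c'_{i+1}$, and put $\delta=x(D)$. Let $a$ be the probability that $c_i$ and $c_i'$ are both free and an instance of $D$ is accepted. Define $D',\delta',a'$ symmetrically. Let $J$ be the probability that both $D$ and $D'$ contain an accepted instance. We claim that for every $\chi>0$,
$$J\le\tfrac12\big(\chi\,\bar\kappa(z)\,a+\chi^{-1}\bar\kappa(z')\,a'\big).\tag{15}$$

Condition on a history in which $c_i$ and $c_i'$ are free, and on the samples at level $i$. At most one $I\in D$ and at most one $I'\in D'$ have been sampled. They can both be accepted only if they belong to different fresh jobs. In that case $q_{I'}$ is uniform on $[0,1]$ and independent of the race and acceptance of $I$, and vice versa. Either $q_{I'}\le\chi q_I$ or $q_I\le q_{I'}/\chi$. So both are accepted with conditional probability at most
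$$\chi\,E[q_I\mathbf 1(I\text{ accepted})]+\chi^{-1}E[q_{I'}\mathbf 1(I'\text{ accepted})].$$
Averaging over the samples and these histories, and applying Lemmas 4 and 5(ii), gives (15).

For $i=i_0$, let $\sigma\le1/2$ be the mass of the instances that cover both $c_{i+1}$ and $c_{i+1}'$. These cells have capacities $1-\sigma-\delta$ and $1-\sigma-\delta'$. Use (15) with $\chi=1$, together with $a\le\alpha\delta$ and $a'\le\alpha\delta'$. We get
$$Q_{i+1}\le\alpha\Big(\sigma+\frac5{14}(\delta+\delta')\Big)=\alpha\Big(\frac57+\frac27\sigma-\frac5{14}\big(z(c_{i+1})+z(c'_{i+1})\big)\Big).$$
This proves the base case.

For $i>i_0$, the new capacities are $z-\delta$ and $z'-\delta'$. We must therefore show that
$$Q_{i+1}\le\alpha\Gamma(z,z')+\tfrac5{14}\alpha(\delta+\delta').\tag{16}$$
Let $d$ be the probability that $c_i'$ is blocked and an instance of $D$ is accepted, and define $d'$ symmetrically. Then
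$$Q_{i+1}=Q_i+d+d'+J,\qquad a+d\le\alpha\delta,\qquad a'+d'\le\alpha\delta'.$$
By (9), the probability that $c_i$ is free and $c'_i$ is blocked is at most $\alpha(1-z')-Q_i$. Lemmas 4 and 5(ii) then give
$$d\le\beta(z)\delta\,\big(\alpha(1-z')-Q_i\big),\qquad d'\le\beta(z')\delta'\big(\alpha(1-z)-Q_i\big).\tag{17}$$

Suppose first that $z+z'\ge1$. By (15) with $\chi=1$,
$$Q_{i+1}\le Q_i+\tfrac9{14}(d+d')+\tfrac5{14}\alpha(\delta+\delta').$$
Since $\delta\le z$, we have $\frac9{14}\beta(z)\delta\le\frac9{14}\cdot\frac23<\frac12$, and likewise for $\delta'$. So (17) gives
$$Q_i+\tfrac9{14}(d+d')\le\alpha\Big(1-\frac{z+z'}2\Big)\le\alpha\Gamma(z,z'),$$
and (16) follows.

Suppose now that $z+z'<1$. The function $z\beta(z)$ is increasing and concave, and equals $1/2$ at $z=1/2$. Hence $\beta(z)\delta+\beta(z')\delta'\le1$. The upper bound on $Q_i+d+d'$ given by (17) is therefore nondecreasing in $Q_i$, and we may replace $Q_i$ by $\alpha\Gamma(z,z')$ in it. Using the identity
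$$\beta(z)\big(1-z'-\Gamma(z,z')\big)=\frac5{14}-\frac{1+18z'}{14(1+2z)},$$
we obtain
$$Q_i+d+d'\le\alpha\Gamma(z,z')+\frac5{14}\alpha(\delta+\delta')-\frac\alpha{14}\Big(\delta\,\frac{1+18z'}{1+2z}+\delta'\,\frac{1+18z}{1+2z'}\Big).$$
By (15) with $\chi=(1+18z')/(1+18z)$, the subtracted quantity is at least $J$. This proves (16). ∎

It remains to choose the numbers $\rho_I$. Put
$$\alpha=\frac7{13}\Big(1-\frac1k\Big),\qquad\xi=\frac1{24k}.$$
Let $r_I$ be the expected rate of $I$, where the rate counts as zero if its cell is blocked or its job is not fresh. By Lemma 4, $I$ wins with probability $r_Ix_I$.

Once the numbers $\rho$ of earlier levels are fixed, we estimate $r_I$ by simulating those levels, drawing a new retained set for each simulation. Rates lie in $[0,2]$. By Hoeffding's inequality, polynomially many simulations make all estimates $\hat r_I$ accurate to within $\xi$ with probability at least $1-1/k$. We set
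$$\rho_I=\min\{1,\ \alpha/(\hat r_I+\xi)\}.$$
None of this depends on the set of jobs that was actually retained.

**Theorem 2.** *If each job $j$ is retained independently with probability $g_j$, then Algorithm 2 finds in polynomial time a schedule of retained jobs with expected profit at least*
$$\frac7{13}V_S(y)-\frac{12}k\mathrm{OPT}_S(\mathcal N).$$

*Proof.* Fix the levels, the cells and the estimates, and assume that all estimates are accurate. We show by induction on the level that
$$(\alpha-2\xi)x_I\le\Pr[I\text{ is accepted}]\le\alpha x_I.\tag{18}$$
Since $r_I\le\hat r_I+\xi\le r_I+2\xi$, it suffices to prove that $r_I\ge\alpha$.

We use the notation of Lemma 5(iii). By (9), the cell $c$ of $I$ is free with probability at least $1-\alpha(1-z)$. If $I$ has a partner, then the partner's cell $\tilde c$ is blocked with probability at least $\alpha(1-\tilde z)-2\xi$. By (9) and Lemma 6, both cells are blocked with probability at most $\alpha\min\{1-z,\Gamma(z,\tilde z)\}$. Hence
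$$\Pr[c\text{ is free and }\tilde c\text{ is blocked}]\ge\alpha\eta-2\xi.$$

The job of $I$ has mass less than $\zeta$ at earlier levels. It therefore fails to be fresh with probability at most $(k+1)\zeta\le1/(12k)$. As rates are at most 2,
$$r_I\ge Y(\alpha)-4\xi-\frac1{6k}=Y(\alpha)-\frac1{3k},\qquad\text{where }Y(t)=b\big(1-t(1-z)\big)+(b^\circ-b)t\eta.$$
The function $Y$ is affine. Lemma 5(iii) gives $Y(7/13)\ge7/13$ and $Y(0)\ge1/3$, so $Y(\alpha)\ge\alpha+1/(3k)$. This proves (18).

Next we bound the loss in step 2 of the algorithm. Given that an instance $I$ of level $\ell$ is accepted, each instance $I'$ of a later level is accepted with probability at most $2x_{I'}$, by Lemma 4. The instances inside a cell of level $\ell+1$ satisfy $\sum x_{I'}p_{I'}\le\Delta_{\ell+1}$. The expected profit deleted on account of $I$, given its acceptance, is thus at most
$$4\Delta_{\ell+1}=4kP_{\ell+1}\le p_I/k.$$

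Allowing also for inaccurate estimates, the expected profit is at least $(1-1/k)^2(\alpha-2\xi)E[p\cdot x]$. By (7), this is at least
$$\Big(\frac7{13}-\frac3k\Big)\Big(V-\frac{4\bar V}k\Big)\ge\frac7{13}V-\frac{6\bar V}k.$$
Inequality (6) completes the proof. ∎

## 5 An algorithm for the polynomial scenario model

When the scenarios are listed explicitly, a vector $y$ maximizing $G$ can be found by solving one linear program of polynomial size. We then toss a coin. With probability $2/15$ we use the rounding of Section 3 in both stages, and with probability $13/15$ we use that of Section 4. In either case the second stage starts from a solution attaining $V_S(y)$ for the scenario that occurs.

**Theorem 3.** *For every fixed $\epsilon>0$, there is a randomized polynomial-time $(15/8+\epsilon)$-approximation algorithm for the 2-stage stochastic $1|r_j|\sum w_jU_j$ in the polynomial scenario model. For the deterministic problem there is a randomized polynomial-time $(13/7+\epsilon)$-approximation algorithm. Both results allow each job several windows, with different lengths and profits.*

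*Proof.* Job $j$ is deferred with probability
$$\Big(\frac2{15}+\frac{13}{15}\cdot\frac6{13}\Big)(1-y_j)=\frac8{15}(1-y_j).$$
By Theorems 1 and 2, the coefficient of $V_S(y)$ in the bound on the second-stage profit is
$$\frac2{15}\cdot\frac12+\frac{13}{15}\cdot\frac7{13}=\frac8{15}.$$
Using (1), the expected total profit for any $y$ is therefore at least
$$\frac8{15}G(y)-\frac{12}k\mathrm{OPT}.\tag{19}$$
By Lemma 2, for our $y$ this is at least $(8/15-13/k)\mathrm{OPT}$.

For the deterministic problem, apply Theorem 2 with $y=\mathbf 1$, so that all jobs are retained. By Lemmas 1 and 2, the expected profit is at least $(7/13-13/k)\mathrm{OPT}_S(\mathcal N)$. Both claims follow by taking $k$ to be a large enough multiple of $1/\epsilon$. ∎

## 6 An algorithm for the black box model

Both roundings need only the vector $y$ and the scenario that occurs. It therefore suffices to maximize $G$ approximately from samples. As in [14], assume that we know a number $\lambda\ge1$ such that $p_I\le\lambda p_j^{\rm I}$ for every instance $I$ of every job $j$ in every scenario. Jobs with $p_j^{\rm I}=0$ can then be ignored.

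By linear programming duality,
$$V_S(y)=\min_{u\ge0}\Big(u\cdot y+\max_{\bar x\in\mathcal P(S)}\sum_j\sum_{I\in A_j}\max\{0,p_I-u_j\}\,\bar x_I\Big).$$
Lowering a larger $u_j$ to $\lambda p_j^{\rm I}$ does not change the inner maximum. We can thus compute a minimizer $u(S,y)$ with $0\le u_j\le\lambda p_j^{\rm I}$. For every $y'$, it satisfies
$$V_S(y')\le V_S(y)+u(S,y)\cdot(y'-y).\tag{20}$$

The algorithm draws $N=\lceil\lambda k\rceil^2$ samples $S_1,\dots,S_N$. Starting from $y^1=0$, it sets
$$h_j^t=u_j(S_t,y^t)-p_j^{\rm I},$$
and lets $y_j^{t+1}$ be the point of $[0,1]$ nearest to $y_j^t+h_j^t/(\lambda p_j^{\rm I}\sqrt N)$. It then rounds the average $\hat y$ of $y^1,\dots,y^N$ as in Section 5.

**Theorem 4.** *For every fixed $\epsilon>0$, in the black box model with inflation factor $\lambda$, there is a randomized $(15/8+\epsilon)$-approximation algorithm that uses $O(\lambda^2/\epsilon^2)$ samples and runs in time polynomial in $\lambda$ and the input size. Moreover, for $0<\gamma\le1/2$, with $O(\lambda^2\epsilon^{-3}\log(1/\gamma))$ samples and time also polynomial in $\log(1/\gamma)$, one can find a first-stage decision and a second-stage rule whose expected profit meets this guarantee with probability at least $1-\gamma$.*

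*Proof.* Let $y^*$ maximize $G$. Projection onto $[0,1]$ does not increase the distance to $y_j^*$, and $|h_j^t|\le\lambda p_j^{\rm I}$. Hence
$$(y_j^{t+1}-y_j^*)^2\le(y_j^t-y_j^*)^2-\frac{2h_j^t(y_j^*-y_j^t)}{\lambda p_j^{\rm I}\sqrt N}+\frac1N.$$
Summing over $t$ gives $\sum_th_j^t(y_j^*-y_j^t)\le\lambda p_j^{\rm I}\sqrt N$.

Since $S_t$ is independent of $y^t$, inequality (20) gives $E[h^t\cdot(y^*-y^t)]\ge G(y^*)-E[G(y^t)]$. The function $G$ is concave, so by (1),
$$E[G(\hat y)]\ge G(y^*)-\frac\lambda{\sqrt N}\sum_jp_j^{\rm I}\ge G(y^*)-\frac{\mathrm{OPT}}k.$$
By Lemma 2 and (19), the expected profit is at least $(8/15-14/k)\mathrm{OPT}$. This proves the first assertion.

For the second, call the outcome of the first stage a *candidate*. It consists of $\hat y$, the coin of Section 5, and the retained set. The expected profit given a candidate is always at most $\mathrm{OPT}$. By Markov's inequality, it is at least $(8/15-15/k)\mathrm{OPT}$ with probability at least $1/(k+1)$. Among $O(k\log(1/\gamma))$ independent candidates, one is this good with probability at least $1-\gamma/2$.

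By (1), every realized profit lies in $[0,\lambda\,\mathrm{OPT}]$. Run all candidates on the same $O(\lambda^2k^2\log(k/\gamma))$ new samples. By Hoeffding's inequality, with probability at least $1-\gamma/2$, every average is within $\mathrm{OPT}/k$ of its expectation. When both events occur, the candidate with the best average has expected profit at least $(8/15-17/k)\mathrm{OPT}$. ∎
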